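\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bp}{\bm{p}}
\newcommand{\br}{\bm{r}}
\newcommand{\by}{\bm{y}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\operatorname{KL}}}
\newcommand{\TV}{d_{\operatorname{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Asymptotics of Best-of-$N$ Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bp$ be a language model on responses of length $m$, and let $\br$ be a reward. Let $\bphi_\Delta$ be the policy of largest expected reward within KL divergence $\Delta$ of $\bp$, and let $\bpi_N$ be the best-of-$N$ policy with $N\approx e^{\Delta}$. For memoryless and Markov models with $\Delta=m\delta$, it is known that $\KL(\bpi_N\|\bphi_\Delta)=o(m)$. In this paper, we determine this divergence up to an additive constant at every finite length. We assume that the past and future of a response are independent up to a constant factor across a fixed gap, that the reward is additive up to a bounded error, and that the tilt defining $\bphi_\Delta$ is bounded. No Markov property, stationarity or mixing rate is needed. We prove that $\KL(\bpi_N\|\bphi_\Delta)=\frac12\log(1+V)+O(1)$, where $V$ is the variance of $\log(\bphi_\Delta/\bp)$ under $\bphi_\Delta$. For time-homogeneous models this equals $\frac12\log\log N+O(1)$, so the known $o(m)$ is in fact $\frac12\log m+O(1)$. We also show that no other choice of $N$ does better, and that the two policies become mutually singular. Finally, for memoryless and Markov models with non-lattice rewards, we find the constant term.
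\end{abstract}

\section{Introduction}

A pretrained language model is usually aligned with a reward before it is used. Alignment should raise the reward without moving the model far from its starting point. \emph{KL-constrained reinforcement learning (RL)} poses this as an optimization problem \citep{christiano,ouyang}, whose solution $\bphi_\Delta$ is an exponential tilt of the reference model. \emph{Best-of-$N$} draws $N$ responses and keeps the one of highest reward. Its output distribution $\bpi_N$ achieves good reward-KL tradeoffs in experiments \citep{gao}.

\citet[Theorem 2]{yang} explained this by proving that $\frac1m\KL(\bpi_N\|\bphi_{m\delta})\to0$ when $N=e^{m\delta}$, the $m$ tokens are i.i.d., and the reward is linear. The strongest extension we know is that of \citet[Theorem II.5]{memory}, who prove the same limit for irreducible aperiodic Markov chains. They leave mixing sources and non-asymptotic bounds as open directions. Neither theorem gives a rate or a lower bound. Other work bounds the divergence of $\bpi_N$ from the reference model \citep{beirami,mroueh}, studies win rate in place of reward \citep{gui}, or softens the selection rule so that it approximates the tilt \citep{verdun}.

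We find the size of the divergence itself, for a much larger class of models. Our contributions are as follows.
\begin{itemize}
\item For quasi-independent models and almost additive rewards, we show that $\KL(\bpi_N\|\bphi_\Delta)$ is within a constant of $\frac12\log(1+V)$, where $V=\Var_{\bphi_\Delta}\log(\bphi_\Delta/\bp)$ (Theorem~\ref{thm:main}). The bound is uniform in the length, the alphabet and $N$. The class includes hidden Markov models and position-dependent autoregressive models with unbounded context.
\item We deduce that the divergence is at most $\log\log N+O(1)$ throughout this class, and equals $\frac12\log\log N+O(1)$ under time homogeneity.
\item We prove a converse for every $N$. In particular, the total variation distance between the policies tends to one as $V\to\infty$. We also show that best-of-$N$ needs $\Theta(e^\Delta\sqrt V)$ samples to match the reward of $\bphi_\Delta$ (Corollary~\ref{cor:samples}).
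\item In the two settings studied earlier, with non-lattice rewards, we show that the divergence equals $\frac12\log(2\pi V)-1-\gamma+o(1)$, where $\gamma$ is Euler's constant (Theorem~\ref{thm:constant}).
\end{itemize}

Logarithmic corrections for the maximum of exponentially many i.i.d.\ sums are classical \citep{bahadur,durrett}, and Theorem~\ref{thm:constant} follows that route. The main work lies in Theorem~\ref{thm:main}, which needs two-sided local estimates for the reward. Local limit theorems are available for inhomogeneous Markov chains \citep{merlevede,dolgopyat}. Our assumptions provide neither a Markov chain nor an exact sum, and we obtain the estimates by induction on the length.

\section{Problem Setup}

We fix a prompt and omit it from the notation. The reference model $\bp$ is a distribution on $\cy^m$, where $\cy$ is finite, and the reward is a function $\br:\cy^m\to\mathbb R$. Logarithms are natural. Let $\Delta_{\max}=-\log\bp(\br=r_{\max})$, where $r_{\max}$ is the largest reward on the support of $\bp$.

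\begin{definition}[optimal aligned model]
For $0<\Delta<\Delta_{\max}$, let $\bphi_\Delta$ maximize $\E_{\bphi}\br$ subject to $\KL(\bphi\|\bp)\le\Delta$.\footnote{For $\Delta\ge\Delta_{\max}>0$, every maximizer is supported on $\{\br=r_{\max}\}$, so the divergence of $\bpi_N$ from it is infinite. This range must be excluded from any closeness result.}
\end{definition}

By \citet[Lemma 1]{yang}, $\bphi_\Delta=\bp\,e^{\alpha\br}/Z$, where $Z$ is the normalizer and $\alpha=\alpha(\Delta)>0$ is determined by $\KL(\bphi_\Delta\|\bp)=\Delta$. We write
\[
f=\alpha\br-\log Z,\qquad V=\Var_{\bphi_\Delta}f,\qquad v=\sqrt{1+V}.
\]
Thus $f$ is the log-likelihood ratio, $\E_{\bphi_\Delta}f=\Delta$, and for every set $J\subset\mathbb R$,
\begin{equation}\label{eq:change}
\bp(f\in J)=\E_{\bphi_\Delta}[e^{-f};\,f\in J].
\end{equation}

\begin{definition}[best-of-$N$]
Draw $N$ independent responses from $\bp$ and return one of largest reward, breaking ties by any rule. Let $\bpi_N$ be the law of the output, and let $M$ be the value of $f$ at the output.
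\end{definition}

Since $\alpha>0$, $M$ is the maximum of $f$ over the draws. A draw is returned if it beats all the others, and only if none beats it. Therefore
\begin{equation}\label{eq:pmf}
N\bp(\by)\,\bp(f<f(\by))^{N-1}\le\bpi_N(\by)\le N\bp(\by)\,\bp(f\le f(\by))^{N-1}.
\end{equation}
As in \citet[Lemma 2]{yang}, the divergence is tied to the reward gap:
\begin{equation}\label{eq:identity}
\KL(\bpi_N\|\bphi_\Delta)=\KL(\bpi_N\|\bp)-\E M\le\log N-\E M,
\qquad \alpha(\E_{\bphi_\Delta}\br-\E_{\bpi_N}\br)=\Delta-\E M.
\end{equation}

\section{Best-of-$N$ and the Optimal KL-Constrained RL Solution}

We first ask which feature of $\bphi_\Delta$ governs its distance from $\bpi_N$. The answer is the mass it gives to bounded ranges of $f$. The two lemmas in this section hold for arbitrary $\bp$ and $\br$.

\begin{lemma}[a spread-out reward separates the policies]\label{lem:converse}
Let $Q=\max_{j\in\mathbb Z}\bphi_\Delta(j\le f<j+1)$. Then $\bp(f\ge t)\le5Qe^{-t}$ for all real $t$, and for every $N\ge1$,
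\[
\E M\le\log(5NQ)+1,\qquad \KL(\bpi_N\|\bphi_\Delta)\ge\log\frac1{81Q},\qquad \TV(\bpi_N,\bphi_\Delta)\ge1-9\sqrt Q .
\]
\end{lemma}
\begin{proof}
Let $p_j,\phi_j,\pi_j$ be the masses of the cell $\{j\le f<j+1\}$ under $\bp,\bphi_\Delta,\bpi_N$. By \eqref{eq:change}, $p_j\le Qe^{-j}$ and $\phi_j\le e^{j+1}p_j$. Summing over $j\ge\lfloor t\rfloor$ gives the tail bound. Integrating $\PP(M\ge t)\le5NQe^{-t}$ over $t\ge\log(5NQ)$ gives the bound on $\E M$.

By Cauchy--Schwarz, $F:=\sum_{\by}\sqrt{\bpi_N(\by)\bphi_\Delta(\by)}\le\sum_j\sqrt{\pi_j\phi_j}$. Put $x=\log(NQ)$, and call a cell heavy if $Np_j>1$.
\begin{itemize}
\item A heavy cell with $k$ heavy cells above it has $\pi_j\le(1-k/N)^N\le e^{-k}$.
\item A cell with $j\ge x$ has $\pi_j\le Np_j\le e^{x-j}$.
\item A cell with $j\le x-1$ that is not heavy has $\phi_j\le e^{j+1}/N=Qe^{j+1-x}$.
\end{itemize}
Each family contributes at most $\sqrt Q/(1-e^{-1/2})<2.6\sqrt Q$, and at most one cell is left over. Hence $F\le9\sqrt Q$. Finally, $1-\TV\le F$, and $\KL\ge-2\log F$ by Jensen's inequality.
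\end{proof}

\begin{lemma}[local mass gives high reward]\label{lem:achieve}
Suppose that for some $c_0,C_0>0$,
\[
\bphi_\Delta(|f-t|\le C_0)\ge c_0/v\quad\text{whenever }|t-\Delta|\le c_0v,
\qquad \E_{\bp}(\Delta-f)_+\le e^{C_0v}.
\]
There is $C=C(c_0,C_0)$ such that, if $v\ge C$ and $|\log N-\Delta|\le c_0v/4$, then
\[
\E\big(\log(N/v)-x-M\big)_+\le Ce^{-x}+1/v\qquad\text{for all }x\ge0.
\]
\end{lemma}
\begin{proof}
Put $t_0=\log(N/v)$, $x_*=c_0v/2$ and $c_1=c_0e^{-2C_0}$. For large $v$ and $0\le x\le x_*$, the first hypothesis applies at $t=t_0-x+C_0$. Then \eqref{eq:change} gives $\bp(f\ge t_0-x)\ge c_1e^x/N$, so
\[
\PP(M<t_0-x)\le\exp(-c_1e^x)\le e^{-x}/c_1 .
\]
It also gives $N\ge c_1e^{x_*}\ge2$. Separating the first draw from the others, and using $t_0-x_*\le\Delta$, we get
\[
\E(t_0-x_*-M)_+\le\bp(f<t_0-x_*)^{N-1}\,\E_{\bp}(\Delta-f)_+\le\exp\big(-\tfrac12c_1e^{x_*}+C_0v\big)\le1/v
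\]
for large $v$. Integrate the first bound up to $x_*$ and add the second.
\end{proof}

\section{Main Results}

We now describe the models for which both lemmas are sharp. Fix an integer $1\le g\le m$ and numbers $\kappa\ge1$ and $B\ge0$. For an interval $I$ of positions, let $I^-$ and $I^+$ be the positions before and after it. Two distributions are \emph{within a factor $\kappa$} if each is pointwise at most $\kappa$ times the other.

\begin{assumption}[quasi-independent reference model]\label{as:model}
For every interval $I$ of $g$ positions, the law of $(\by_{I^-},\by_{I^+})$ under $\bp$ is within a factor $\kappa$ of the product of its two marginals.
\end{assumption}

\begin{assumption}[almost additive reward]\label{as:reward}
For every interval $I$ of $g$ positions, there are functions $r_I^-,r_I^+$ such that $|\br(\by)-r_I^-(\by_{I^-})-r_I^+(\by_{I^+})|\le B$ for all $\by\in\cy^m$.
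\end{assumption}

Assumption~\ref{as:model} is a two-sided $\psi$-mixing bound at a single lag, and $\kappa$ need not be close to one. The next assumption is used only to express $V$ in terms of $\Delta$.

\begin{assumption}[time homogeneity]\label{as:homog}
For any two intervals $I,J\subset\{g+1,\dots,m\}$ of equal length, the laws of $\by_I$ and $\by_J$ under $\bp$ are within a factor $\kappa$. The reward is defined on all words of length at most $m$, with $|\br(uu')-\br(u)-\br(u')|\le B$, and $|\br(u)|\le B$ for words of length at most $g$.
\end{assumption}

\begin{example}[models and rewards covered]\label{ex:models}
The following satisfy the assumptions with constants independent of $m$.
\begin{itemize}
\item Take a finite irreducible aperiodic Markov chain with any initial law, or a hidden Markov model driven by one. Choose $g$ so that all $g$-step transition probabilities are at least some $\epsilon>0$. After a gap of $g$ positions, every state has probability in $[\epsilon,1]$ whatever the past. So the conditions on $\bp$ in Assumptions~\ref{as:model} and~\ref{as:homog} hold with $\kappa=1/\epsilon$.
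\item Suppose that $|\log\bp(a|u)-\log\bp(a|u')|\le\beta_k$ for all prefixes $u,u'$ of equal length that share their last $k$ tokens, where $\sum_{k\ge0}\beta_k\le\log\kappa$. The chain rule gives Assumption~\ref{as:model} with $g=1$.
\item Suppose that $\br(\by)=\sum_i\rho(y_1\cdots y_i)$, and that $|\rho(u)-\rho(u')|\le\beta_k$ for the same pairs $u,u'$, where $\sum_{k\ge0}\beta_k\le B$. Then Assumption~\ref{as:reward} holds with $g=1$, and for general $g$ with $gB$ in place of $B$.
\end{itemize}
If the last two bounds also hold for prefixes of different lengths, they give the corresponding parts of Assumption~\ref{as:homog}, after enlarging $B$. In particular, the models and rewards of \citet{yang} and \citet{memory} satisfy all three assumptions.
\end{example}

From now on we fix $A$ and consider budgets with $\alpha(\Delta)\le A$. For a memoryless model with a linear reward and $\Delta=m\delta<\Delta_{\max}$, this is no restriction, because $\alpha$ does not depend on $m$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and $AB$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

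\subsection{KL-Constrained RL Problem}

Our key lemma shows that, on bounded windows near its mean, $f$ has the same mass up to constants as a Gaussian of the same variance.

\begin{lemma}[local estimates for the aligned reward]\label{lem:local}
Under Assumptions~\ref{as:model}--\ref{as:reward}:
\begin{enumerate}
\item[(a)] $\bphi_\Delta(|f-t|\le1)\le C/v$ for all $t$;
\item[(b)] if $v\ge C$, then $\bphi_\Delta(|f-t|\le C)\ge c/v$ whenever $|t-\Delta|\le cv$;
\item[(c)] $\E_{\bp}(\Delta-f)_+\le e^{Cv}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:local}. The difficulty is that each cut of the response into independent pieces costs a constant factor, so the usual division into many blocks loses too much. We make only three cuts at a time and average over the position of the last one. The averaging makes a characteristic function small enough to pay for the cuts, which closes an induction on the length.

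\begin{lemma}[variance and KL budget]\label{lem:variance}
Under Assumptions~\ref{as:model}--\ref{as:reward}, $v\le C(1+\Delta)$. If Assumption~\ref{as:homog} also holds, then $1+V\asymp1+\Delta$.
\end{lemma}

This auxiliary estimate is proved in Appendix~\ref{app:variance}.

\subsection{Best-of-$N$ Alignment}

One might hope to replace Assumption~\ref{as:reward} by the weaker condition that each token has bounded influence on the reward. Even the $o(m)$ bound would then fail.

\begin{example}[bounded differences are not enough]
Let $\bp$ be uniform on $\{0,1\}^m$, and let $|\by|$ count the ones. Let $\delta$ be the KL divergence of $\mathrm{Ber}(2/3)$ from $\mathrm{Ber}(1/2)$. Put $\Delta=m\delta$, $N=\lceil e^\Delta\rceil$, $\epsilon=\delta/\log2$ and
\[
\br(\by)=|\by|+(4/\epsilon)\,(|\by|-3m/4)_+ .
\]
By Cram\'er's theorem, $|\by|/m\to2/3$ in probability under $\bpi_N$. Hence $\E_{\bpi_N}\br=2m/3+o(m)$, and subadditivity of entropy gives $\KL(\bpi_N\|\bp)\ge\Delta-o(m)$. Mixing $\bp$ with weight $\epsilon$ on the all-ones response is feasible by convexity, so $\E_{\bphi_\Delta}\br\ge m$. Also $\Delta\le\alpha r_{\max}$, so $\alpha$ is bounded away from zero. By \eqref{eq:identity}, $\KL(\bpi_N\|\bphi_\Delta)=\Omega(m)$.
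\end{example}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:reward} hold, and let $0<\Delta<\Delta_{\max}$ satisfy $\alpha(\Delta)\le A$. There is a constant $C$, depending only on $\kappa$ and $AB$, with the following properties.
\begin{enumerate}
\item[(i)] If $|\log N-\Delta|\le1$, then
\[
\Big|\KL(\bpi_N\|\bphi_\Delta)-\tfrac12\log(1+V)\Big|\le C,
\qquad \KL(\bpi_N\|\bphi_\Delta)\le\log(1+\Delta)+C .
\]
Both bounds also hold with $\alpha(\E_{\bphi_\Delta}\br-\E_{\bpi_N}\br)$ in place of the divergence.
\item[(ii)] For every $N\ge1$,
\[
\KL(\bpi_N\|\bphi_\Delta)\ge\tfrac12\log(1+V)-C,\qquad \TV(\bpi_N,\bphi_\Delta)\ge1-C(1+V)^{-1/4}.
\]
\item[(iii)] If Assumption~\ref{as:homog} also holds, then $V$ may be replaced by $\Delta$ in (i) and (ii). In particular, for $\Delta=m\delta$ and $N=\lceil e^{m\delta}\rceil$,
\[
\Big|\KL(\bpi_N\|\bphi_{m\delta})-\tfrac12\log(1+m\delta)\Big|\le C .
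\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:local}(a) gives $Q\le C/v$, so Lemma~\ref{lem:converse} proves (ii).

Let $|\log N-\Delta|\le1$. If $v$ exceeds a large enough constant, Lemma~\ref{lem:local}(b,c) and Lemma~\ref{lem:achieve} with $x=0$ give $\Delta-\E M\le\log v+C$. For smaller $v$, the same bound follows from $\Delta-\E M\le\E_{\bp}(\Delta-f)_+$ and Lemma~\ref{lem:local}(c). By (ii) and \eqref{eq:identity},
\[
\log v-C\le\KL(\bpi_N\|\bphi_\Delta)\le1+\Delta-\E M\le\log v+C .
\]
Together with Lemma~\ref{lem:variance}, this proves (i) and (iii).
\end{proof}

Thus the divergence per token in the earlier theorems decays as $(\log m)/(2m)$. The normalization by $m$ cannot be dropped: for long responses, a single sample tells the two policies apart with probability close to one.

\begin{corollary}[samples needed to match the optimal reward]\label{cor:samples}
In the setting of Theorem~\ref{thm:main}, let $N_*$ be the least $N$ with $\E_{\bpi_N}\br\ge\E_{\bphi_\Delta}\br$. If $V\ge C$, then $N_*\asymp e^\Delta\sqrt V$.
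\end{corollary}
\begin{proof}
The condition on $N$ is $\E M\ge\Delta$. By Lemma~\ref{lem:converse} and $Q\le C/v$, it forces $N\ge ce^\Delta v$. For large $v$, Lemma~\ref{lem:achieve} gives $\E M\ge\log(N/v)-C$ whenever $|\log N-\Delta|\le cv$. This range contains $N=\lceil e^{C+\Delta}v\rceil$ once $v$ is large enough.
\end{proof}

Finally, we find the constant term in the settings of the earlier theorems. Let $\bp$ be a Markov chain with a fixed initial law and an irreducible aperiodic transition matrix $P$. Let $\br(\by)=\rho_1(y_1)+\sum_{i=2}^m\rho(y_{i-1},y_i)$. Put $P_z(a,b)=P(a,b)e^{z\rho(a,b)}$, and for real $z$ let $e^{\Lambda(z)}$ be its Perron eigenvalue. The reward is \emph{non-lattice} if there are no $\theta\ne0$, $t\in\mathbb R$ and $u:\cy\to\mathbb R$ such that
\[
\theta\rho(a,b)\in t+u(a)-u(b)+2\pi\mathbb Z\qquad\text{whenever }P(a,b)>0.
\]

\begin{theorem}\label{thm:constant}
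In this setting, let the reward be non-lattice, and let $\delta=\alpha_*\Lambda'(\alpha_*)-\Lambda(\alpha_*)$ for some $\alpha_*>0$. If $|\log N-m\delta|\le1$, then as $m\to\infty$,
\[
\KL(\bpi_N\|\bphi_{m\delta})=\tfrac12\log\big(2\pi m\,\alpha_*^2\Lambda''(\alpha_*)\big)-1-\gamma+o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:constant}. For a memoryless model with token law $p$ and aligned token law $\phi_\delta$, we have $\alpha_*^2\Lambda''(\alpha_*)=\Var_{\phi_\delta}\log(\phi_\delta/p)$. The reward is then non-lattice exactly when the token rewards lie in no arithmetic progression. This holds in the ternary example of \citet{yang}, because $\log6/\log2$ is irrational.

\section{Concluding Remarks}

We determined the KL divergence between best-of-$N$ and the optimal aligned model up to an additive constant, under assumptions that allow unbounded memory. For time-homogeneous models, best-of-$N$ with a budget of $\log N$ nats lies $\frac12\log\log N+O(1)$ nats from the optimum. Some restriction on $\alpha$ is necessary, since the divergence tends to infinity for a fixed model as $\Delta\uparrow\Delta_{\max}$. We have not optimized the constant in Theorem~\ref{thm:main}, and our proof gives a large one. We also do not know whether $1+V\asymp1+\Delta$ holds without Assumption~\ref{as:homog}.

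\appendix

\section{Proofs of the Local Estimates}\label{app:local}

\subsection{Reduction to an Array}

Group the tokens into consecutive groups of $g$, the last possibly shorter. Treat each group as one token, and write $m$ again for the number of groups. Assumptions~\ref{as:model}--\ref{as:reward} now hold with $g=1$. For a short last group, the first is trivial and the second follows by using the last $g$ original positions.

Let $Y\sim\bphi_\Delta$. For each $j$, summing $\bp\,e^{\alpha\br}/Z$ over $y_j$ shows that the law of $(Y_{<j},Y_{>j})$ is within a factor $\kappa e^{AB}$ of a product of two functions. It is therefore within a factor $(\kappa e^{AB})^4$ of the product of its own marginals. We rename this constant $\kappa$.

Fix a word $\bm o$. For $0\le i\le j\le m+1$, let $r_{ij}$ be the reward of the word that agrees with $Y$ strictly between $i$ and $j$, and with $\bm o$ elsewhere. For $i<j<k$, four applications of Assumption~\ref{as:reward} at position $j$ give $|r_{ik}-r_{ij}-r_{jk}+\br(\bm o)|\le4B$. Put
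\[
\lambda=\max(1,8AB),\qquad X_{ij}=(\alpha/\lambda)(r_{ij}-\E r_{ij}).
\]
These variables form an \emph{array}, by which we mean the following.
\begin{itemize}
\item[(P1)] For each $j$, the law of $(Y_{<j},Y_{>j})$ is within a factor $\kappa$ of the product of its marginals.
\item[(P2)] $X_{ij}$ is a centered function of $Y_{i+1},\dots,Y_{j-1}$, and $|X_{ik}-X_{ij}-X_{jk}|\le1$ for $i\le j\le k$.
\end{itemize}
In particular $X_{ii}=X_{i,i+1}=0$. By iterating (P1), the stretches left after deleting $k$ positions have a joint law within a factor $\kappa^k$ of the product of their laws.

Write $\sigma_{ij}=\|X_{ij}\|_2$ and $\chi_{ij}(\theta)=\E e^{\ii\theta X_{ij}}$. Then
\begin{equation}\label{eq:scale}
f(Y)-\Delta=\lambda X_{0,m+1},\qquad v\asymp1+\sigma_{0,m+1}.
\end{equation}
By (P2), $|\sigma_{i,j+1}-\sigma_{ij}|\le1$ and $\sigma_{il}\le\sigma_{ij}+\sigma_{jl}+1$. So if $0<s\le\sigma_{il}$, the first $j$ with $\sigma_{ij}\ge s$ satisfies
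\begin{equation}\label{eq:cut}
s\le\sigma_{ij}\le s+1,\qquad\sigma_{jl}\ge\sigma_{il}-s-2.
\end{equation}
We call this \emph{cutting off a block of size $s$}.

\subsection{Moments and Characteristic Functions}

The next lemma adapts the stopping arguments of Kolmogorov and of \citet{hj}. Let $\omega_{il}=\max_{i\le j\le k\le l}|X_{jk}|$. By (P2), $\omega_{il}\le\omega_{ij}+\omega_{jl}+1$, and in particular $\omega_{i,j+1}\le\omega_{ij}+1$.

\begin{lemma}\label{lem:moments}
For any array, $\|\omega_{il}\|_3\le C(1+\sigma_{il})$, and $\E|X_{il}|\ge c\sigma_{il}$ if $\sigma_{il}\ge1$. For each $u>0$ there is $C_u=C(u,\kappa)$ such that $\log\E e^{u|X_{il}|}\le e^{C_u(1+\sigma_{il})}$.
\end{lemma}
\begin{proof}
Let $\tau$ be the first $j$ with $|X_{ij}|>t$. The event $\{\tau=j\}$ depends on $Y_{<j}$, while $X_{jl}$ is centered and depends on $Y_{>j}$. Comparison with the product law gives, for $j\le l$,
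\[
\E[(|X_{il}|+1)^2;\tau=j]\ge\E[(X_{ij}+X_{jl})^2;\tau=j]\ge\kappa^{-1}t^2\,\PP(\tau=j).
\]
Sum over $j$, take $t=2\kappa(1+\sigma_{il})$, and use $\omega_{il}\le2\max_j|X_{ij}|+1$. This yields
\begin{equation}\label{eq:maximal}
\PP(\omega_{il}>T)\le\frac1{4\kappa},\qquad T:=4\kappa(1+\sigma_{il})+1.
\end{equation}

Next let $t,t'\ge0$, and let $\tau$ be the first $j$ with $\omega_{ij}>t$, so that $\omega_{i\tau}\le t+1$. If $\omega_{il}>t+t'+2$, then $\tau\le l$ and $\omega_{\tau l}>t'$. Summing over the values of $\tau$ and using (P1), we get $\PP(\omega_{il}>t+t'+2)\le\kappa\PP(\omega_{il}>t)\PP(\omega_{il}>t')$. This argument applies to every interval $(j,k)$, so by induction
\begin{equation}\label{eq:hj}
\PP\big(\omega_{jk}>n(t+2)\big)\le\big(\kappa\,\PP(\omega_{jk}>t)\big)^n,\qquad n\ge0.
\end{equation}
The third moment bound follows from \eqref{eq:maximal} and \eqref{eq:hj}. The first moment bound then follows from H\"older's inequality $\|X\|_2^4\le\|X\|_1\|X\|_3^3$.

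For the last claim, put $\eta=e^{-u(T+2)}/(2\kappa)$. By \eqref{eq:hj}, if $\PP(\omega_{jk}>T)\le\eta$, then $\E e^{u\omega_{jk}}\le2e^{u(T+2)}$. Starting from $i_0=i$, let $i_t$ be the first $j\le l$ with $\PP(\omega_{i_{t-1}j}>T)>\eta$, as long as one exists. Suppose this defines $i_1,\dots,i_n$, and put $i_{n+1}=l$.

Given the earlier blocks, each of the first $n$ blocks has $\omega>T$ with probability at least $\eta/\kappa$. So \eqref{eq:maximal} gives $3/4\le(1-\eta/\kappa)^n$, and hence $n\le\kappa/\eta$. By minimality of the $i_t$, each of the $n+1$ blocks has $\E e^{u\omega}\le2e^{u(T+3)}$. Now (P1) and (P2) give $\E e^{u|X_{il}|}\le(2\kappa e^{u(T+4)})^{n+1}$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:fourier}
There is $\theta_0=\theta_0(\kappa)\in(0,1)$ such that every array satisfies the following.
\begin{enumerate}
\item[(a)] If $\sigma_{il}\ge1$ and $|\theta|\le\theta_0$, then $|\chi_{il}(\theta)|\le1-\theta_0\min(1,\theta^2\sigma_{il}^2)$.
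\item[(b)] If $i_0<\dots<i_{2^d-1}$ and $|\chi_{i_{t-1}i_t}(\theta)|\le1-\beta$ for all $t$, then
\[
2^{-d}\sum_{t=0}^{2^d-1}|\chi_{i_0i_t}(\theta)|\le e^{-\beta d/(4\kappa^2)}+2^d|\theta|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Taylor's theorem and Lemma~\ref{lem:moments}, there is $c_1\in(0,1)$ such that $|\chi_{ij}(\theta)|\le1-\theta^2\sigma_{ij}^2/4$ whenever $\sigma_{ij}\ge1$ and $|\theta|\sigma_{ij}\le c_1$. Put $\theta_0=c_1^2/(32\kappa)$. It remains to treat $|\theta|\sigma_{il}>c_1$. The first $j$ with $|\theta|\sigma_{ij}\ge c_1/2$ has $|\theta|\sigma_{ij}\le c_1$ and $\sigma_{ij}\ge1$. The law of $(X_{ij},X_{jl})$ dominates $\kappa^{-1}$ times the product law. Hence
\[
|\chi_{il}(\theta)|\le|\theta|+(1-\kappa^{-1})+\kappa^{-1}|\chi_{ij}(\theta)|\le\theta_0+1-\frac{c_1^2}{16\kappa}=1-\theta_0 .
\]

(b) Let $\xi_t=\exp(\ii\theta X_{i_{t-1}i_t})$. Choose $a_t$ of modulus one with $a_t\E[\xi_1\cdots\xi_t]=|\E[\xi_1\cdots\xi_t]|$, where an empty product is one. For a dyadic interval $[j,l]\subset[0,2^d-1]$, put
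\[
T_{[j,l]}=\sum_{t=j}^la_t\,\xi_{j+1}\cdots\xi_t .
\]
Let its halves be $[j,k]$ and $[k+1,l]$, with sums $T'$ and $T''$. Then $T_{[j,l]}=T'+\zeta\xi_{k+1}T''$, where $\zeta=\xi_{j+1}\cdots\xi_k$. Put $\Sigma=\E|T'|^2+\E|T''|^2$.

The variables $(T',\zeta)$, $\xi_{k+1}$ and $T''$ depend on three stretches separated by the positions $i_k$ and $i_{k+1}$. Under the product of their laws, the cross term in $|T'-\zeta\xi_{k+1}T''|^2$ has mean of modulus at most $(1-\beta)\Sigma$. So under the true law, $\E|T'-\zeta\xi_{k+1}T''|^2\ge\kappa^{-2}\beta\Sigma$. The parallelogram identity gives
\[
\E|T_{[j,l]}|^2\le(2-\beta\kappa^{-2})\,\Sigma .
\]
By induction, $\E|T_{[0,2^d-1]}|^2\le4^d(1-\beta/(2\kappa^2))^d$. Finally, $\E T_{[0,2^d-1]}=\sum_t|\E[\xi_1\cdots\xi_t]|$, and (P2) gives $|\E[\xi_1\cdots\xi_t]-\chi_{i_0i_t}(\theta)|\le2^d|\theta|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

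Let $Q_w(X)=\sup_x\PP(|X-x|\le w)$, and note that $Q_{2w}\le2Q_w$. We use Esseen's inequalities \citep[Chapter III, \S1]{petrov}: there is an absolute constant $C_E\ge1$ such that, for every $w>0$ and every $X$ with characteristic function $\chi$,
\begin{equation}\label{eq:esseen}
Q_w(X)\le C_E\,w\int_{|\theta|\le1/w}|\chi|\,d\theta,\qquad w\int_{|\theta|\le1/w}|\chi|^2\,d\theta\le C_E\,Q_w(X).
\end{equation}

\begin{proof}[Proof of part (a)]
Choose $d\ge1$, and then $w\ge\max(3,1/\theta_0)$, so that
\[
\epsilon:=e^{-\theta_0d/(4\kappa^2)}+2^d/w\le1/(16\kappa^3C_E^2).
\]
Put $K=2^{d+5}\kappa^3C_Ew$. We prove by induction on $l-i$ that
\begin{equation}\label{eq:anti}
\sigma_{il}\,Q_w(X_{il})\le K .
\end{equation}
By \eqref{eq:scale} and $Q_w\le1$, this implies (a).

Write $\sigma=\sigma_{il}$. There is nothing to prove if $\sigma\le K$. Otherwise, cut off two blocks $(i,i')$ and $(i',i_0)$ of size $\sigma/4$. Then cut off $2^d-1$ blocks $(i_{t-1},i_t)$ of size $s=\sigma/2^{d+2}\ge8$. There is room for all of them by \eqref{eq:cut}.

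For each $0\le t<2^d$, the variable $X_{il}$ is within $3$ of $X_{ii'}+X_{i'i_0}+X_{i_0i_t}+X_{i_tl}$. Comparing with independent summands and using \eqref{eq:esseen}, we get
\[
Q_w(X_{il})\le2\kappa^3C_E\,w\int_{|\theta|\le1/w}|\chi_{ii'}|\,|\chi_{i'i_0}|\,|\chi_{i_0i_t}|\,d\theta .
\]
Average over $t$. The range $|\theta|\le1/s$ contributes at most $2/s$ to the integral. On the remaining range, Lemma~\ref{lem:fourier} with $\beta=\theta_0$ bounds the average of $|\chi_{i_0i_t}|$ by $\epsilon$. Cauchy--Schwarz, \eqref{eq:esseen} and the induction hypothesis give $w\int_{|\theta|\le1/w}|\chi_{ii'}\chi_{i'i_0}|\le4C_EK/\sigma$. Therefore
\[
Q_w(X_{il})\le2\kappa^3C_E\Big(\frac{2^{d+3}w}{\sigma}+\frac{4\epsilon C_EK}{\sigma}\Big)\le\frac K\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Write $\sigma=\sigma_{0,m+1}$. Let $k_0\ge2$ be a constant to be chosen in Step 3, and assume that $\sigma$ is large in terms of $k_0$ and $\kappa$. Put $s=\sigma/(2k_0)\ge\max(2,1/\theta_0)$. Cut off blocks of size $s$ until the remainder has standard deviation below $s$. By \eqref{eq:cut}, the number $k$ of blocks is at least $k_0$.

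\emph{Step 1: $k$ is bounded.} By Lemma~\ref{lem:moments}, there is $c_2\in(0,1)$ such that $|\chi_{0j}(\theta)|\ge3/4$ for all $j$ at $\theta=c_2/\sigma$. By Lemma~\ref{lem:fourier}(a), each block has $|\chi(\theta)|\le1-\beta$ with $\beta=\theta_0c_2^2/(4k_0^2)$. Choose $d'$ with $e^{-\beta d'/(4\kappa^2)}\le1/4$. For large $\sigma$ we also have $2^{d'}\theta\le1/4$. If $k\ge2^{d'}$, Lemma~\ref{lem:fourier}(b) would give $3/4\le1/2$. So $k<2^{d'}$, a bound that depends only on $k_0$ and $\kappa$.

\emph{Step 2: Gaussian approximation.} Let $S$ be the sum of independent copies of the $k$ block variables and the remainder. Let $\psi$ be its characteristic function and $\varsigma^2$ its variance, so that $ks^2\le\varsigma^2\le8ks^2$. Write $u=\varsigma\theta$.

For $|\theta|\le1/s$, Lemma~\ref{lem:fourier}(a) gives $|\psi(\theta)|\le e^{-\theta_0u^2/8}$. On the same range, Lemma~\ref{lem:moments} shows that each factor of $\psi$ is within $C|\theta s|^3$ of the Gaussian characteristic function of the same variance. Hence $|\psi(\theta)-e^{-u^2/2}|\le C|u|^3/\sqrt k$.

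For $1/s\le|\theta|\le\theta_0$, bound $k-2$ of the block factors by $1-\theta_0$. By Cauchy--Schwarz, \eqref{eq:esseen} and \eqref{eq:anti}, the product of the moduli of the other two has integral at most $C/s$. Altogether,
\begin{multline*}
\varsigma\int_{|\theta|\le\theta_0}|\psi(\theta)-e^{-\varsigma^2\theta^2/2}|\,d\theta
\le\int\min\Big(\frac{C|u|^3}{\sqrt k},\,2e^{-\theta_0u^2/8}\Big)du\\
+C\sqrt k(1-\theta_0)^{k-2}+\int_{|u|\ge\sqrt k}e^{-u^2/2}du=:\epsilon_k .
\end{multline*}
The constants here do not depend on $k_0$, and $\epsilon_k\to0$ as $k\to\infty$.

\emph{Step 3: a test function.} Let
\[
h(x)=\Big(1-\frac{x^2}{W^2}\Big)\Big(\frac{\sin(\theta_0x/4)}{\theta_0x/4}\Big)^4,
\]
with $W=W(\theta_0)$ so large that $H:=\int h>0$. Then $h$ is continuous and integrable, $h\le\mathbf 1_{[-W,W]}$, and its Fourier transform vanishes outside $[-\theta_0,\theta_0]$. Let $\varphi$ be the standard normal density. Fourier inversion and Step 2 give
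\[
\varsigma\,\PP(|S-x|\le W)\ge\varsigma\,\E h(S-x)\ge\int h(z)\,\varphi\Big(\frac{x+z}{\varsigma}\Big)dz-\|h\|_1\epsilon_k .
\]
As $\varsigma\to\infty$, the integral differs from $H\varphi(x/\varsigma)$ by $o(1)$, uniformly in $x$. Choose $k_0$ so that $\|h\|_1\epsilon_k\le H\varphi(1)/4$ for all $k\ge k_0$. For large $\sigma$ we obtain $\PP(|S-x|\le W)\ge c/\varsigma$ whenever $|x|\le\varsigma$. By (P1) and (P2),
\[
\PP(|X_{0,m+1}-x|\le W+k)\ge c\kappa^{-k}/\varsigma\qquad\text{for }|x|\le\varsigma .
\]
By Step 1, $k\le C$ and $\varsigma\asymp\sigma$. Now \eqref{eq:scale} gives (b).
\end{proof}

\begin{proof}[Proof of part (c)]
By Jensen's inequality, a change of measure and $\Delta\ge0$,
\[
\E_{\bp}(\Delta-f)_+\le\log\E_{\bphi_\Delta}e^{-f+(\Delta-f)_+}\le\log\E_{\bphi_\Delta}e^{2|f-\Delta|}.
\]
Apply Lemma~\ref{lem:moments} with $u=2\lambda$.
\end{proof}

\section{Proofs of the Variance Bounds}\label{app:variance}

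The argument under time homogeneity uses two known ideas. One is Sparre Andersen's decomposition of a walk at its maximum (see \citealp{dembo}). The other is the link between records and the expected maximum (see \citealp{aurzada}).

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Since $|f|\le f+2e^{-f}$, we have $\E_{\bphi_\Delta}|f|\le\Delta+2$. So $\bphi_\Delta(|f|\le2\Delta+4)\ge1/2$, and Lemma~\ref{lem:local}(a) gives $v\le C(1+\Delta)$.

Now let Assumption~\ref{as:homog} hold. Group the tokens as before, but take $r_{ij}=\br(Y_{i+1}\cdots Y_{j-1})$. Then $|r_{ik}-r_{ij}-r_{jk}|\le3B$, so (P1), (P2) and \eqref{eq:scale} still hold. Let $1\le i<j\le m$ and $I=(i,j)$. Cutting at $i$ and $j$ shows that the law of $Y_I$ is within a constant factor of the distribution proportional to $\bp(\by_I)e^{\alpha\br(\by_I)}$. Hence any two such windows of equal length have laws within a constant factor.

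Let $X'$ be an independent copy of $X$, and put $S_{ij}=(X_{ij}-X'_{ij})/2$. This is an array with constant $\kappa^2$, its law is symmetric, and $\|S_{ij}\|_2=\sigma_{ij}/\sqrt2$. The centering terms cancel in $S$, so we have:
\begin{itemize}
\item[(H)] Translating all indices within $[1,m]$ changes the mean of any nonnegative function of the $S_{ij}$ by at most a constant factor.
\end{itemize}

\emph{Step 1: blocks of constant size.} Let $\Gamma_{ij}=\log\E e^{-\lambda X_{ij}}\ge0$. Then $\Gamma_{0,m+1}=\Delta$, and
\[
|\Gamma_{ik}-\Gamma_{ij}-\Gamma_{jk}|\le e_0:=\lambda+\log\kappa .
\]
Let $K_0$ be a large constant. If $\sigma_{1j}<K_0$ for all $j\le m$, then $V\le C$, and $\Delta\le C$ by Lemma~\ref{lem:moments}, so we are done.

Otherwise, let $\ell$ be the least integer with $\sigma_{1,1+\ell}\ge K_0$. Put $n=\lfloor(m-1)/\ell\rfloor$ and $j_a=1+a\ell$. By (H), each block $(j_a,j_{a+1})$ has standard deviation in $[cK_0,CK_0]$, and $\sigma_{j_n,m+1}\le CK_0$, where $c,C$ do not depend on $K_0$. Write $U_{ab}=S_{j_aj_b}$ for $0\le a\le b\le n$.

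Lemma~\ref{lem:moments} gives $e^{\Gamma_{ij}}\ge\frac12\E|X_{ij}|\ge c\sigma_{ij}$ when $\sigma_{ij}\ge1$. It also allows us to apply the Paley--Zygmund inequality to $|U_{a,a+1}|$. So we can fix $K_0$ such that every block satisfies
\[
\Gamma_{j_aj_{a+1}}\ge e_0+1,\qquad\PP(U_{a,a+1}\ge4)=\PP(U_{a,a+1}\le-4)\ge c .
\]
By Lemma~\ref{lem:moments}, $\Gamma\le C$ on each block and on the remainder. Hence $n-e_0\le\Delta\le Cn$, so $1+\Delta\asymp n$. Put $W_a=U_{0a}$. Since $v\asymp1+\|W_n\|_2$, it remains to show that $(1+\|W_n\|_2)^2\asymp n$. This is clear for $n<4$, so assume $n\ge4$.

Define
\[
D_a=\max_{b\le a}(-U_{ba}),\qquad L_a=\PP(D_a\le1),\qquad R_a=\PP\Big(\max_{b\le a}U_{0b}\le1\Big).
\]
The sequence $R_a$ is nonincreasing. By (H), $\PP(D_{a'}\le x)\le C\,\PP(D_a\le x)$ for $a'\ge a$.

\emph{Step 2: $\sum_{a=0}^kL_aR_{k-a}\asymp1$ for $0\le k\le n-2$.} If $a$ maximizes $W$ on $[0,k]$, then $D_a\le1$ and $U_{ab}\le1$ for $a\le b\le k$. By (P1) and (H), this event has probability at most $CL_aR_{k-a}$. A maximizer always exists, which proves the lower bound.

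For the upper bound, consider the event
\[
D_a\le1,\quad U_{a,a+1}\ge4,\quad U_{a+1,a+2}\le-4,\quad U_{a+2,b}\le1\ \text{ for }a+2\le b\le k+2 .
\]
Its probability is at least $cL_aR_{k-a}$. On it, (P2) gives $W_{a+1}\ge W_b+1$ for every other $b\in[0,k+2]$. So these events are disjoint for different $a$.

\emph{Step 3: $\sum_{a<n}L_a\asymp\sum_{a<n}R_a\asymp1+\|W_n\|_2$.} Let $\overline W_a=\max_{b\le a}W_b$, and let $a<n$. If $D_a\le1$ and $U_{a,a+1}\ge4$, then $\overline W_{a+1}-\overline W_a\ge1$. So $\E(\overline W_{a+1}-\overline W_a)\ge cL_a$.

Conversely, let $x\ge0$. If $D_a\le x+3$ and $U_{a,a+1}\ge4$, then $D_{a+1}\le x$. Therefore
\[
c\,\PP(D_a\le x+3)\le\PP(D_{a+1}\le x)\le C\,\PP(D_a\le x),
\]
and iteration gives $\PP(D_a\le x)\le Ce^{Cx}L_a$. By (P2), $\overline W_{a+1}-\overline W_a\le(U_{a,a+1}+2-D_a)_+$. So (P1) and the exponential moment bound in Lemma~\ref{lem:moments} give
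\[
\E(\overline W_{a+1}-\overline W_a)\le CL_a\,\E\big[(|U_{a,a+1}|+2)e^{C|U_{a,a+1}|}\big]\le CL_a .
\]
Thus $\sum_{a<n}L_a\asymp\E\overline W_n$. Lemma~\ref{lem:moments}, together with $\E\overline W_n\ge\frac12\E|W_n|$ and $L_0=1$, shows that $\E\overline W_n\asymp1+\|W_n\|_2$. Applying the same argument to the reversed variables $-U_{n-b,n-a}$, and using (H), proves the claim for $R$.

\emph{Step 4: conclusion.} By Step 2, $\sum_{a+b\le n-2}L_aR_b\asymp n$. This sum lies between
\[
\Big(\sum_{a\le n/2-1}L_a\Big)\Big(\sum_{b\le n/2-1}R_b\Big)\qquad\text{and}\qquad\Big(\sum_{a<n}L_a\Big)\Big(\sum_{b<n}R_b\Big).
\]
The two products are comparable, because $L$ and $R$ are nonincreasing up to a constant factor. Step 3 now gives $(1+\|W_n\|_2)^2\asymp n$.
\end{proof}

\section{Proof of the Exact Constant for Best-of-$N$}\label{app:constant}

We use the standard spectral method \citep{hennion} and three classical facts.
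\begin{itemize}
\item For real $z$, $\Lambda''(z)$ is the asymptotic variance of the reward under the tilted chain. It vanishes only if $\rho(a,b)$ has the form $t+u(a)-u(b)$ on the allowed transitions.
\item By Wielandt's theorem, if the reward is non-lattice, then $P_{z+\ii\theta}$ has spectral radius less than $e^{\Lambda(z)}$ for all real $z$ and $\theta\ne0$.
\item If finite measures $\nu_m$ satisfy $\int h\,d\nu_m\to\int h\,dx$ for every continuous integrable $h$ with compactly supported Fourier transform, then $\nu_m$ converges vaguely to Lebesgue measure \citep[Theorem 10.7]{breiman}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
\emph{Step 1: a local limit theorem.} Let $Z_m(z)=\E_{\bp}e^{z\br}$. The Perron eigenvalue of $P_{\alpha_*}$ is simple and strictly dominant. So on a small complex disc around $\alpha_*$, we have $Z_m(z)=e^{m\Lambda(z)}(c(z)+o(1))$ uniformly, where $\Lambda$ and $c$ are analytic and $c$ has no zeros. On a smaller disc, $\log Z_m-m\Lambda$ and its first three derivatives are therefore bounded for large $m$.

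The tilt with real parameter $z$ has divergence $z(\log Z_m)'(z)-\log Z_m(z)$ from $\bp$. Since $\Lambda''(\alpha_*)>0$, it follows that $\Delta=m\delta<\Delta_{\max}$ for large $m$, that $\alpha\to\alpha_*$, and that $V\sim m\alpha_*^2\Lambda''(\alpha_*)$. In particular, by Example~\ref{ex:models}, Lemma~\ref{lem:local} applies with constants independent of $m$.

The characteristic function of $f-\Delta$ under $\bphi_\Delta$ is
\[
\chi(\theta)=e^{-\ii\alpha\theta\E_{\bphi_\Delta}\br}\,Z_m(\alpha+\ii\alpha\theta)/Z_m(\alpha).
\]
On a fixed neighborhood of zero, $\log\chi(\theta)=-V\theta^2/2+O(m|\theta|^3)$, so $|\chi(\theta)|\le e^{-V\theta^2/4}$ on a smaller one. On compact sets that avoid zero, $\chi$ is uniformly exponentially small, by the second fact and compactness. Put
\[
t_m=\log N-\tfrac12\log(2\pi V),\qquad\nu_m(J)=\sqrt{2\pi V}\,\bphi_\Delta(f-t_m\in J).
\]
Since $t_m-\Delta=o(\sqrt V)$, Fourier inversion and dominated convergence verify the hypothesis of the third fact. So $\nu_m$ converges vaguely to Lebesgue measure.

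\emph{Step 2: the mean of $M$.} By \eqref{eq:change}, $N\bp(f-t_m\in J)=\int_Je^{-u}\nu_m(du)$. Lemmas~\ref{lem:converse} and~\ref{lem:local}(a) give
\begin{equation}\label{eq:tail}
N\bp(f-t_m\ge x)\le Ce^{-x}\qquad\text{for all real }x.
\end{equation}
Hence $N\bp(f-t_m\ge x)$ and $N\bp(f-t_m>x)$ both converge to $e^{-x}$, locally uniformly by monotonicity. So $M-t_m$ converges in law to a standard Gumbel variable $G$. The positive part of $M-t_m$ is uniformly integrable by \eqref{eq:tail}. The negative part is uniformly integrable by Lemma~\ref{lem:achieve}, because $v\to\infty$ and $t_m=\log(N/v)+O(1)$. Thus $\E M=t_m+\gamma+o(1)$.

\emph{Step 3: the divergence from $\bp$.} Let $Y$ be the best-of-$N$ output, and put $\xi=\log(N\bp(Y)/\bpi_N(Y))\ge0$. By \eqref{eq:pmf} and Step 2, $\xi$ converges in law to $e^{-G}$, which has mean one. On $\{\xi\ge x\}$ we have $\bpi_N\le e^{-x}N\bp$. So by \eqref{eq:tail},
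\[
\PP(\xi\ge x)\le\PP(M<t_m-x/2)+e^{-x}N\bp(f\ge t_m-x/2)\le\PP(M<t_m-x/2)+Ce^{-x/2}.
\]
Hence $\xi$ is uniformly integrable, and $\KL(\bpi_N\|\bp)=\log N-1+o(1)$. By \eqref{eq:identity},
\[
\KL(\bpi_N\|\bphi_\Delta)=\log N-1-t_m-\gamma+o(1)=\tfrac12\log(2\pi V)-1-\gamma+o(1).
\]
Substituting $V\sim m\alpha_*^2\Lambda''(\alpha_*)$ finishes the proof.
\end{proof}

\end{document}
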